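# Total Variation Deblurring with Smooth Injective Blur and White Noise: Almost Sure Non-degeneracy and Rates of Surrogate Functional Methods

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Subspace correction methods for total variation (TV) minimization go back to [10, 11]. Hintermüller and Langer [12] combined them with surrogate functionals for the $L^1$-$L^2$-TV model. The limits of such methods need not be minimizers [13], so [12] bounds their distance to the minimizer by a Lagrange multiplier. The version of that bound which does not involve the unknown energy gap requires the smallest eigenvalue of $T^*T$ to exceed $\|T\|^2/2$, where $T$ is the forward operator. This excludes any substantial blur.

The underlying question is how fast the functional grows away from its minimizer when $T$ is smoothing. Without an answer, the general theory gives the surrogate iteration an energy error $O(1/n)$ [2] and no rate for its iterates. The finer results we know of are conditional. They assume strictly flat areas [20], a non-degenerate source condition [9], or finitely many strictly stable level sets together with strict complementarity [8]. Conditions of this kind are generic in finite-dimensional semialgebraic optimization [3], but that theory does not apply here.

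In this paper we prove that noise enforces non-degeneracy. We work on the torus of dimension $2\le d\le7$. The operator $T$ has a smooth kernel and satisfies an injectivity condition, which holds for Gaussian blur. The $\ell^1$-term acts on finitely many pixel values. The datum is an arbitrary signal plus Gaussian white noise of any positive intensity. Almost surely the following holds.

- The prescribed curvature problem associated with the minimizer $u^*$ has finitely many interfaces. Each is strictly stable and carries a jump of $u^*$. On its sublevel sets the functional grows quadratically in the $L^1$-distance to $u^*$ (Theorem 1).
- A point $u$ of bounded energy with multiplier $\xi$ satisfies $\|u-u^*\|_{L^1}\le C\|\xi\|_{L^\infty}$. For $d=2$ also $\|u-u^*\|_{L^2}\le C\|\xi\|_{L^2}^{1/3}$, and this exponent is optimal if $u^*$ is not constant (Theorem 2, Remark 2).
- For $d=2$, a Lipschitz initial guess and non-constant $u^*$, the surrogate iteration on the whole space has an energy error of exact order $n^{-2}$. If the $L^2$-norm in the surrogate is replaced by the $L^1$-norm, the iteration converges linearly for all $2\le d\le 7$ (Theorem 3).

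The exponents do not depend on how fast the singular values of $T$ decay. The constants depend on the noise realization, and we do not estimate them. The regularization weights are fixed, so we do not address the zero-noise limit studied in [9].

The curvature in question is a function of the unknown minimizer and cannot be perturbed freely. Our main step, Proposition 5, shows instead that any degeneracy creates a kink in the map from the data to $Tu^*$. A degenerate interface splits in two under one perturbation of the data and is stabilized by the opposite one. Rademacher's theorem excludes such kinks almost surely. A link between differentiability and strict complementarity is classical for obstacle problems [16]. We also borrow the degrees-of-freedom argument from statistics [15, 18, 19] and the selection principle of [1, 7].

## 2 Notations

Let $\Omega=\mathbb R^d/\mathbb Z^d$ with $2\le d\le7$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\langle u,v\rangle=\int_\Omega uv\,dx$. By $Y$ we denote a separable real Hilbert space with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Positive constants $c,C$ may change from line to line.

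The total variation of $u\in L^1(\Omega)$ is $|Du|(\Omega)$, and $\operatorname{Per}(E)=|D1_E|(\Omega)$. Sets are identified up to null sets. We use the coarea formula $|Du|(\Omega)=\int_{\mathbb R}\operatorname{Per}(\{u>s\})\,ds$ and the isoperimetric inequality
$$\min\{|E|,1-|E|\}\le C\operatorname{Per}(E)^{d/(d-1)}.\tag{1}$$

Let $E$ be a smooth set with outer normal $\nu$, and let $\psi\in C^1(\partial E)$ be small. Then $E_\psi$ is the set obtained by moving each $x\in\partial E$ to $x+\psi(x)\nu(x)$.

A set $E$ is a *$\Lambda$-minimizer* if $\operatorname{Per}(E)\le\operatorname{Per}(E')+\Lambda|E\triangle E'|$ for all $E'$. Such sets have perimeter at most $\Lambda$, so they form a precompact family in $L^1$. We need two facts from regularity theory, see [14, Part III] and [1, Theorem 4.2].

**(R1)** If $\eta\in C^\infty(\Omega)$ and $E$ minimizes $\operatorname{Per}(E)-\langle\eta,1_E\rangle$, then $\partial E$ is a smooth compact embedded hypersurface, possibly empty, with mean curvature $\eta$. Here $d\le7$ is used.

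**(R2)** If $\Lambda$-minimizers $E_n$, with $\Lambda$ fixed, converge in $L^1$ to a smooth set $E$, then $E_n=E_{\psi_n}$ for large $n$, with $\psi_n\to0$ in $C^1(\partial E)$. If $\partial E=\emptyset$, this means $E_n=E$.

## 3 The $L^1$-$L^2$-TV Model with White Noise

Let $k\in C^\infty(\Omega;Y)$ and define $T:L^1(\Omega)\to Y$ by $Tu=\int_\Omega u(x)k(x)\,dx$. Then $(T^*w)(x)=(k(x),w)$. We assume throughout:

**(A)** $T^*Y$ is dense in $C^1(\Omega)$.

In particular $T$ is injective. The main example is $Y=L^2(\Omega)$ and convolution with a smooth kernel that has no vanishing Fourier coefficient, such as the periodized Gaussian. In that case $T^*Y$ contains all trigonometric polynomials.

Fix $w_1,\dots,w_M\in Y$, for instance the characteristic functions of the pixels. Let $Z$ be their span and $\pi$ the orthogonal projection onto $Z$. Let $(e_l)_l$ be an orthonormal basis of $Y$ whose first $\dim Z$ elements span $Z$. The observation is
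$$g=g_0+\sigma\sum_l\omega_le_l,$$
where $g_0\in Y$, $\sigma>0$, and the $\omega_l$ are independent standard normal variables. The signal $g_0$ is arbitrary and may contain salt-and-pepper corruption.

The series is formal, but $\pi g$ and $T^*g$ are well defined. Indeed, $\sum_l\|T^*e_l\|_{W^{r,2}}^2=\|k\|^2_{W^{r,2}(\Omega;Y)}<\infty$ for every $r\in\mathbb N$. Hence the series for $T^*g$ converges almost surely in $C^\infty(\Omega)$.

For $\alpha_S\ge0$ we consider
$$J(u)=\alpha_S\sum_{i=1}^M|(Tu-\pi g,w_i)|+\tfrac12\|Tu\|^2-\langle T^*g,u\rangle+|Du|(\Omega).\tag{2}$$
The two middle terms are $\frac12\|Tu-g\|^2$ without its infinite constant. Any other weight $\alpha_T>0$ of this term reduces to $\frac12$ by rescaling $T$, $g$ and $\alpha_S$.

We first study, for $b\in C(\Omega)$, the functional
$$J_b(u)=\tfrac12\|Tu\|^2-\langle b,u\rangle+|Du|(\Omega).$$

**Proposition 1.** *The functional $J_b$ has a unique minimizer $u_b$. With $F(b):=Tu_b$ we have:*

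1. *The sublevel sets of $J_b$ are bounded in $BV(\Omega)$, and $b\mapsto u_b$ is locally bounded from $C(\Omega)$ to $BV(\Omega)$.*
2. *Let $u\in BV(\Omega)$, $\eta=b-T^*Tu$ and $\mathcal D(v):=|Dv|(\Omega)-\langle\eta,v\rangle$. Then $u=u_b$ if and only if $\mathcal D\ge0$ and $\mathcal D(u)=0$. In that case*
$$J_b(v)-J_b(u_b)=\tfrac12\|T(v-u_b)\|^2+\mathcal D(v).\tag{3}$$
3. *$F$ is continuous, and $w\mapsto F(b+T^*w)$ is monotone and $1$-Lipschitz on $Y$.*

*Proof.* Since $T1\ne0$, Poincaré's inequality gives $\|u\|_1\le C_0(|Du|(\Omega)+\|Tu\|)$. If $\|b-T^*w\|_\infty<1/(2C_0)$, it follows that
$$J_b(u)\ge\tfrac14\|Tu\|^2+\tfrac12|Du|(\Omega)-(\|w\|+\tfrac12)^2.$$
By (A) these open balls cover $C(\Omega)$. As $J_b(0)=0$, we obtain existence and item 1. Uniqueness follows from the injectivity of $T$.

Item 2 is the optimality condition for the one-homogeneous functional $|D\cdot|(\Omega)$, and (3) follows by expanding the square. Adding (3) for $b$ and for $b'$ gives $\|F(b')-F(b)\|^2\le\langle b'-b,u_{b'}-u_b\rangle$, which implies item 3. $\square$

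Since $J\ge J_{T^*g}$, the functional $J$ also has bounded sublevel sets and a unique minimizer $u^*$.

### 3.1 Interfaces

Fix $b\in C^\infty(\Omega)$, and let $\eta=b-T^*Tu_b$ and $\mathcal D$ be as in Proposition 1. The function $\eta$ is smooth, and it has mean zero because $\mathcal D(\pm1)\ge0$. We write $\mathcal D(E)=\mathcal D(1_E)$. The functional $\mathcal D$ is sublinear, and
$$\mathcal D(u)=\int_{\mathbb R}\mathcal D(\{u>s\})\,ds.\tag{4}$$
Put $\Lambda=\|\eta\|_\infty+1$. By (1) there is $p_0>0$ such that
$$\Lambda\min\{|E|,1-|E|\}\le\tfrac12\operatorname{Per}(E)\qquad\text{if }\operatorname{Per}(E)<p_0.\tag{5}$$

Let $\mathcal M=\{E:\mathcal D(E)=0\}$ be the solution set of the prescribed curvature problem. It contains $\emptyset$ and $\Omega$, and its members are smooth by (R1). An *interface* is a connected component of $\partial E$ for some $E\in\mathcal M$, oriented by the outer normal $\nu$ of $E$. The next statement is of a known type, cf. [9].

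**Proposition 2.** *Two interfaces are either disjoint or equal with the same orientation.*

*Proof.* Let $E,E'\in\mathcal M$. As measures,
$$|D1_{E\cup E'}|+|D1_{E\cap E'}|\le|D1_E|+|D1_{E'}|.$$
Since $\mathcal D\ge0$, equality holds, and $E\cup E'$ and $E\cap E'$ belong to $\mathcal M$. Both are therefore smooth. At a point $x\in\partial E\cap\partial E'$ their densities add up to $1$, so they are $(1,0)$ or $(\frac12,\frac12)$.

In the first case the left-hand measure vanishes near $x$ and the right-hand one does not, which is impossible. In the second case $E\cap E'$ touches both $E$ and $E'$ from inside at $x$. All three boundaries have mean curvature $\eta$, so the strong maximum principle gives $E=E'$ near $x$. Thus $\partial E\cap\partial E'$ is open and closed in both boundaries, and the normals agree on it. $\square$

Suppose for the rest of this subsection that $\mathcal M$ is finite, and let $\Gamma_1,\dots,\Gamma_m$ be the interfaces. By (4), almost all level sets of $u_b$ belong to $\mathcal M$. Hence
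$$u_b=\beta_0+\sum_{i\ge1}\beta_i1_{E_i},\qquad \beta_0\in\mathbb R,\quad\beta_i>0,\quad E_i\in\mathcal M,\tag{6}$$
with a finite sum. The jump of $u_b$ across $\Gamma_j$ is $\gamma_j=\sum_{i:\Gamma_j\subset\partial E_i}\beta_i\ge0$. We call $\Gamma_j$ *active* if $\gamma_j>0$.

Let $\vartheta(x,s)$ be the Jacobian of $(x,s)\mapsto x+s\nu(x)$, so that $\vartheta(x,0)=1$. For $\zeta\in C^1(\Omega)$ and small $\psi\in C^1(\Gamma_j)$ we set
$$\ell_j(\zeta;\psi)=\int_{\Gamma_j}\int_0^{\psi(x)}\zeta(x+s\nu(x))\,\vartheta(x,s)\,ds\,dx,$$
$$f_j(\psi)=\operatorname{area}\{x+\psi(x)\nu(x):x\in\Gamma_j\}-\operatorname{area}(\Gamma_j)-\ell_j(\eta;\psi).$$
For $E\in\mathcal M$ we then have
$$\mathcal D(E_\psi)=\sum_{\Gamma_j\subset\partial E}f_j(\psi),\qquad\langle\zeta,1_{E_\psi}-1_E\rangle=\sum_{\Gamma_j\subset\partial E}\ell_j(\zeta;\psi).\tag{7}$$
Moving a single interface shows that $f_j\ge0=f_j(0)$. Hence $f_j'(0)=0$, and the second variation
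$$Q_j(\psi)=f_j''(0)(\psi,\psi)=\int_{\Gamma_j}|\nabla\psi|^2-(|B|^2+\partial_\nu\eta)\psi^2$$
is nonnegative. Here $B$ is the second fundamental form.

Since $\Gamma_j$ is connected, the lowest eigenvalue $\mu_j\ge0$ of $Q_j$ is simple. Let $\phi_j$ be a corresponding eigenfunction with $\|\phi_j\|_{\Gamma_j}=1$, where $\|\cdot\|_{\Gamma_j}$ is the norm of $L^2(\Gamma_j)$. It is smooth.

**Definition 1.** A function $b\in C^\infty(\Omega)$ is *non-degenerate* if $\mathcal M$ is finite and every interface satisfies $\gamma_j>0$ (strict complementarity) and $\mu_j>0$ (strict stability).

**Proposition 3.** *Let $\mathcal M$ be finite. There are $c,C>0$ with the following properties. Let $\|\psi\|_{C^1(\Gamma_j)}\le c$, and write $\psi=s\phi_j+h$ with $\int_{\Gamma_j}h\phi_j=0$.*

1. *If $\mu_j>0$, then $f_j(\psi)\ge c\|\psi\|_{\Gamma_j}^2$.*
2. *If $\mu_j=0$, then $f_j(s\phi_j)\le Cs^4$.*
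3. *In both cases $\|h\|_{\Gamma_j}\le C\big(f_j(\psi)^{1/2}+\|\psi\|_{\Gamma_j}^2\big)$.*

*Proof.* The functional $f_j$ is the integral of a smooth function of $(x,\psi,\nabla\psi)$. Therefore
$$|f_j''(\psi)(v,v)-Q_j(v)|\le C\|\psi\|_{C^1}\|v\|_{W^{1,2}}^2.\tag{8}$$
If $\mu_j>0$, then $Q_j$ is coercive on $W^{1,2}(\Gamma_j)$. Taylor's formula and (8) give item 1, and hence item 3.

Let $\mu_j=0$. The smooth function $s\mapsto f_j(s\phi_j)$ is nonnegative and vanishes at $0$ together with its first two derivatives. Its third derivative must vanish there too, which proves item 2.

Moreover $f_j''(0)(\phi_j,h)=0$, so $|f_j'(s\phi_j)h|\le Cs^2\|h\|_{W^{1,2}}$. Both $s\phi_j$ and $h$ are small in $C^1$, and $Q_j$ is coercive on the orthogonal complement of $\phi_j$. Expanding at $s\phi_j$ and using $f_j(s\phi_j)\ge0$ and (8), we get
$$f_j(\psi)\ge c\|h\|_{W^{1,2}}^2-Cs^2\|h\|_{W^{1,2}}\ge\tfrac c2\|h\|_{W^{1,2}}^2-C's^4.$$
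Item 3 follows because $s^2\le\|\psi\|_{\Gamma_j}^2$. $\square$

### 3.2 Non-degeneracy and Growth Properties

We call $b\in C^\infty(\Omega)$ *regular* if the two-sided limit
$$Aw=\lim_{t\to0}\frac{F(b+tT^*w)-F(b)}t$$
exists for every $w\in Y$, depends linearly on $w$, and satisfies $\sum_l(Ae_l,e_l)<\infty$.

By Proposition 1 the difference quotients are $1$-Lipschitz in $w$, and $(Aw,w)\ge0$. It therefore suffices to check existence and linearity on the finite rational combinations of the $e_l$. In particular, the regular functions form a Borel set.

**Proposition 4.** *Almost surely $b=T^*g$ is regular.*

*Proof.* For fixed $(\omega_l)_{l>n}$, the vector $F(b)$ is a Lipschitz function of $(\omega_1,\dots,\omega_n)$. By Rademacher's theorem for Hilbert-valued maps and Fubini's theorem, it is almost surely differentiable in these variables for every $n$. Thus $A$ exists and is linear. The components $F_l=(F(b),e_l)$ satisfy $\partial F_l/\partial\omega_l=\sigma(Ae_l,e_l)\ge0$.

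Fix $R>0$ and put $\chi=\min\{1,(R+1-\|b\|_{W^{d,2}})^+\}$. Balls of $W^{d,2}(\Omega)$ are precompact in $C(\Omega)$. By Proposition 1 we thus have $\|u_b\|_1+\|F(b)\|\le C_R$ whenever $\|b\|_{W^{d,2}}\le R+1$. Gaussian integration by parts [18] yields
$$\sigma\,\mathbb E\Big[\chi\sum_{l\le n}(Ae_l,e_l)\Big]=\mathbb E\Big[\chi\Big\langle\sum_{l\le n}\omega_lT^*e_l,u_b\Big\rangle\Big]-\mathbb E\Big[\sum_{l\le n}F_l\frac{\partial\chi}{\partial\omega_l}\Big].$$
The first term on the right is at most $CC_R\|k\|_{W^{d,2}(\Omega;Y)}$. The function $\chi$ is Lipschitz in $(\omega_1,\dots,\omega_n)$ with constant $\sigma\|T^*\|_{Y\to W^{d,2}}$, so the second term is also bounded independently of $n$. By monotone convergence, $\sum_l(Ae_l,e_l)<\infty$ almost surely on $\{\|b\|_{W^{d,2}}\le R\}$. Let $R\to\infty$. $\square$

**Proposition 5.** *Every regular $b$ is non-degenerate.*

*Proof. Step 1: $\mathcal M$ is finite.* Let $E\in\mathcal M$ and $t>0$. Then $\mathcal D(u_b+t1_E)=0$. By Proposition 1, $u_b+t1_E$ is the minimizer for $b+tT^*T1_E$. Hence $A$ is the identity on $\operatorname{span}\{T1_E:E\in\mathcal M\}$.

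The symmetric part of $A$ is positive semidefinite with finite trace, so this span has finite dimension. As $T$ is injective, all $1_E$ with $E\in\mathcal M$ are linear combinations of finitely many of them. They are thus constant on the cells of one finite partition, and $\mathcal M$ is finite.

*Step 2: a symmetry.* For $\zeta\in C(\Omega)$ let
$$G(\zeta)=\max_u\Big\{\langle\zeta,u-u_b\rangle-\tfrac12\|T(u-u_b)\|^2-\mathcal D(u)\Big\}.$$
By (3) the maximum is attained at $u_{b+\zeta}$. If $\zeta=T^*w$, the convex function $t\mapsto G(t\zeta)$ vanishes at $0$ and has the derivative $(w,F(b+t\zeta)-F(b))$. Consequently
$$\lim_{t\downarrow0}\frac{G(t\zeta)}{t^2}=\frac{(Aw,w)}2=\lim_{t\downarrow0}\frac{G(-t\zeta)}{t^2}.\tag{9}$$
We show that a degenerate $b$ violates (9). All constants below are independent of the small parameter $\varepsilon>0$.

*Step 3: choice of the perturbation.* Near the interfaces let $r$ be the signed distance to them, with $\nabla r=\nu$ on each $\Gamma_j$. Choose a smooth function $\rho$, supported in disjoint tubular neighbourhoods of the interfaces, with $\rho=r^2$ near the active ones and $\rho=1$ near the inactive ones. Put $\zeta_0=-\operatorname{div}(\rho\nabla r)$.

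On an active interface we have $\zeta_0=0$ and, in normal coordinates, $\partial_s(\zeta_0\vartheta)=-2$. By the divergence theorem, $\zeta=\zeta_0$ satisfies
$$\langle\zeta,1_E\rangle=-\sum_{\Gamma_j\subset\partial E,\ \gamma_j=0}\operatorname{area}(\Gamma_j)\quad(E\in\mathcal M),\qquad\int_{\Gamma_j}\zeta\phi_j=0\quad(\gamma_j>0).\tag{10}$$

There is also a $\zeta\in T^*Y$ which satisfies (10) and $\|\zeta-\zeta_0\|_{C^1}\le\varepsilon$. Indeed, the left-hand sides in (10) define a continuous linear map from $C^1(\Omega)$ to a finite-dimensional space. By (A), its restriction to $T^*Y$ has the same range. A fixed linear right inverse of this restriction corrects any sufficiently good approximation of $\zeta_0$.

Fix such a $\zeta$. From (6) and (10) we get $\langle\zeta,1\rangle=\langle\zeta,u_b\rangle=0$.

Let $\Gamma_j$ be active. For small $\varepsilon$ we have $\partial_s(\zeta\vartheta)\le-1$ in a neighbourhood of $\Gamma_j$ that does not depend on $\varepsilon$. Hence, for small $\psi$,
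$$\ell_j(\zeta;\psi)\le\int_{\Gamma_j}\zeta\psi-\tfrac12\|\psi\|_{\Gamma_j}^2.\tag{11}$$
Since $|\zeta|\le\varepsilon$ on $\Gamma_j$, (10) and Proposition 3 give
$$\Big|\int_{\Gamma_j}\zeta\psi\Big|=\Big|\int_{\Gamma_j}\zeta h\Big|\le C\varepsilon\big(f_j(\psi)^{1/2}+\|\psi\|_{\Gamma_j}^2\big).$$
If $C\varepsilon\le\frac12$, we conclude for all $t>0$ that
$$f_j(\psi)-t\ell_j(\zeta;\psi)\ge f_j(\psi)-C\varepsilon tf_j(\psi)^{1/2}\ge-\tfrac14C^2\varepsilon^2t^2.\tag{12}$$

*Step 4: the direction $\zeta$ gains little.* Put $\mathcal D_t=\mathcal D-t\langle\zeta,\cdot\rangle$ and $C_1=mC^2/4$, with $C$ from (12). We claim that for all sufficiently small $t>0$,
$$\mathcal D_t(E)\ge-C_1\varepsilon^2t^2\qquad\text{for every set }E.\tag{13}$$
Otherwise there are $t_n\downarrow0$ and sets $E^n$ that minimize $\mathcal D_{t_n}$ among all sets and violate (13). For large $n$ they are $\Lambda$-minimizers, and $\mathcal D(E^n)\le t_n\|\zeta\|_1\to0$. A subsequence converges in $L^1$ to some $E\in\mathcal M$. By (R2), $E^n=E_{\psi_n}$ with $\psi_n\to0$ in $C^1$.

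If $\partial E$ contains an inactive interface, then $\langle\zeta,1_{E^n}\rangle<0$ for large $n$ by (10), so $\mathcal D_{t_n}(E^n)\ge0$. If it does not, then $\langle\zeta,1_E\rangle=0$, and (7) and (12) give (13) for $E^n$. Both cases are contradictory, which proves the claim.

Now let $u_t=u_{b+t\zeta}$, where $t$ is so small that (13) holds and $t\|\zeta\|_\infty\le1$. Since $\eta+t\zeta$ has mean zero, (5) shows that $\mathcal D_t(E)\ge0$ whenever $\operatorname{Per}(E)<p_0$. The levels $s$ with $\operatorname{Per}(\{u_t>s\})\ge p_0$ have measure at most $|Du_t|(\Omega)/p_0$. Using $\langle\zeta,u_b\rangle=0$ we obtain
$$G(t\zeta)\le-\mathcal D_t(u_t)=-\int_{\mathbb R}\mathcal D_t(\{u_t>s\})\,ds\le C_1\varepsilon^2t^2\,\frac{|Du_t|(\Omega)}{p_0}.$$
By the local boundedness in Proposition 1, the left limit in (9) is at most $C_2\varepsilon^2$.

*Step 5: under degeneracy the direction $-\zeta$ gains a fixed amount.* Suppose first that some $\Gamma_j$ is inactive, and choose $E\in\mathcal M$ with $\Gamma_j\subset\partial E$. Testing with $u=u_b+s1_E$ and using (10), we find
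$$G(-t\zeta)\ge\max_{s\ge0}\Big\{ts\operatorname{area}(\Gamma_j)-\tfrac12s^2\|T1_E\|^2\Big\}=ct^2.$$

Suppose next that some active $\Gamma_j$ has $\mu_j=0$. Choose $E=E_i$ in (6) with $\Gamma_j\subset\partial E$, and let $E(s)$ arise from $E$ by moving only $\Gamma_j$, by $s\phi_j$. We split the interface by testing with
$$u=u_b+\beta_iv_s,\qquad v_s=\tfrac12\big(1_{E(s)}+1_{E(-s)}\big)-1_E.$$
Since $\mathcal D(u_b-\beta_i1_E)=0$, sublinearity and Proposition 3 give $\mathcal D(u)\le Cs^4$. The curve $s\mapsto T1_{E(s)}$ is smooth, so $\|Tv_s\|\le Cs^2$. By (11), $\langle\zeta,v_s\rangle\le-s^2/2$. Hence
$$G(-t\zeta)\ge\tfrac12\beta_its^2-C_3s^4$$
for small $s$. The choice $s^2=\beta_it/(4C_3)$ again gives $G(-t\zeta)\ge ct^2$ for small $t$.

In either case (9) implies $c\le C_2\varepsilon^2$, which is false for small $\varepsilon$. $\square$

**Proposition 6.** *Let $b$ be non-degenerate and $R>0$. There is $C$ such that every $u$ with $\Delta:=J_b(u)-J_b(u_b)\le R$ satisfies $\|u-u_b\|_1^2\le C\Delta$. If $d=2$, then also $\|u-u_b\|_2^4\le C\Delta$.*

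*Proof.* Let $\operatorname{dist}(E)=\min_{E'\in\mathcal M}|E\triangle E'|$. We first show by the selection principle [1, 7] that
$$\operatorname{dist}(E)^2\le C\,\mathcal D(E)\qquad\text{for every set }E.\tag{14}$$
If this fails, there are sets $\tilde E^n$ with $\tau_n=\operatorname{dist}(\tilde E^n)\in(0,1]$ and $\mathcal D(\tilde E^n)<\tau_n^2/n$. Let $E^n$ minimize $\mathcal D(E)+|\operatorname{dist}(E)-\tau_n|$. The minimum is below $\tau_n^2/n$. For $n\ge2$ this gives
$$\operatorname{dist}(E^n)\ge\tau_n/2>0,\qquad\mathcal D(E^n)\le\tfrac4n\operatorname{dist}(E^n)^2.$$
The sets $E^n$ are $\Lambda$-minimizers. Along a subsequence, (R2) gives $E^n=E_{\psi_n}$ with $E\in\mathcal M$ and $\psi_n\to0$ in $C^1$. By (7) and Proposition 3,
$$\mathcal D(E^n)\ge c\|\psi_n\|_{L^2(\partial E)}^2\ge c'|E^n\triangle E|^2\ge c'\operatorname{dist}(E^n)^2.$$
This contradiction proves (14).

If $\operatorname{Per}(E)<p_0$, then $\mathcal D(E)\ge\frac12\operatorname{Per}(E)$ by (5), and $\operatorname{dist}(E)\le C\operatorname{Per}(E)^{d/(d-1)}$ by (1). Using (14) for the remaining sets, we obtain for all $E$
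$$\operatorname{dist}(E)\le C\,\mathcal D(E)^{1/2}\operatorname{Per}(E)^{1/2},\tag{15}$$
$$\operatorname{dist}(E)^{1/2}\le C\,\mathcal D(E)^{1/4}\operatorname{Per}(E)^{3/4}\qquad\text{if }d=2.\tag{16}$$

Let $X$ be the finite-dimensional space of functions that are constant on each component of $\Omega\setminus\bigcup_j\Gamma_j$. Let $\Pi$ be the projection onto $X$ by averaging. The space $X$ contains $u_b$ and every $1_E$ with $E\in\mathcal M$. Hence, for any set $E$,
$$\|1_E-\Pi1_E\|_1\le2\operatorname{dist}(E),\qquad\|1_E-\Pi1_E\|_2\le\operatorname{dist}(E)^{1/2}.$$
We insert these bounds into $u-\Pi u=\int_{\mathbb R}(1_{\{u>s\}}-\Pi1_{\{u>s\}})\,ds$. By (15), (16), Hölder's inequality and (4),
$$\|u-\Pi u\|_1\le C\,\mathcal D(u)^{1/2}|Du|(\Omega)^{1/2},$$
$$\|u-\Pi u\|_2\le C\,\mathcal D(u)^{1/4}|Du|(\Omega)^{3/4}\qquad\text{if }d=2.$$
Here $\mathcal D(u)\le\Delta$ by (3), and $|Du|(\Omega)$ is bounded in terms of $R$. Finally, $T$ is injective on $X$, so
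$$\|\Pi u-u_b\|_\infty\le C\|T(\Pi u-u_b)\|\le C\big(\|T(u-u_b)\|+\|u-\Pi u\|_1\big)\le C\Delta^{1/2}.$$
The triangle inequality completes the proof. $\square$

*Remark 1.* For degenerate $b$ there need not be any growth of power type. Let $z=z(x_1)$ be smooth with $|z|\le1$, equal to $1$ on one interval and to $-1$ on another. Let $u=u(x_1)$ be smooth and non-constant with $zu'=|u'|$. Then $u=u_b$ for $b=T^*Tu-z'$. Put $v_N=N^{-2}\chi(x_1)\sin(2\pi Nx_1)$, where $\chi\ne0$ is smooth and supported in $\{u'>0\}$. For large $N$ we have $\mathcal D(u+v_N)=0$. The energy gap $\frac12\|Tv_N\|^2$ then decays faster than every power of $N$, while $\|v_N\|_1\ge cN^{-2}$.

We now return to the full model (2) and write $\mathcal E(u)=J(u)-J(u^*)$. Let
$$K=\Big\{\sum_iq_iw_i:|q_i|\le\alpha_S\Big\}\subset Z.$$

**Theorem 1.** *Let $2\le d\le7$, let $k$ be smooth and satisfy (A), and let $g_0\in Y$, $\sigma>0$ and $\alpha_S\ge0$. Then almost surely:*

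1. *There is $q\in K$ such that $b=T^*g-T^*q$ is non-degenerate and $u^*=u_b$. In particular, the jump set of $u^*$ is the union of all interfaces, and each of them is strictly stable.*
2. *For every $R>0$ there is $C$ such that $\|u-u^*\|_1^2\le C\,\mathcal E(u)$ whenever $\mathcal E(u)\le R$.*
3. *If $d=2$, then also $\|u-u^*\|_2^4\le C\,\mathcal E(u)$ whenever $\mathcal E(u)\le R$.*

*Proof.* The $\ell^1$-term in (2) is $\Psi(\pi Tu-\pi g)$, where $\Psi$ is the support function of $K$. By the sum rule there is $q\in\partial\Psi(\pi Tu^*-\pi g)\subset K$ with $u^*=u_b$ for $b=T^*g-T^*q$. The subgradient inequality gives
$$\mathcal E(u)\ge J_b(u)-J_b(u_b).$$
By Propositions 5 and 6 it remains to show that $b$ is almost surely regular. If $Z=\{0\}$, this is Proposition 4. Otherwise an argument is needed, since $q$ depends on the noise.

Write $y=\pi g$ and $T^*g=b_\perp+T^*y$. Then $b_\perp$ is independent of $y$, and $y$ has a positive density on $Z$. By Proposition 4 and Fubini's theorem, for almost every $b_\perp$ the set
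$$\mathcal N=\{y'\in Z:b_\perp+T^*y'\text{ is not regular}\}$$
has Lebesgue measure zero.

Put $y'=y-q$, so that $b=b_\perp+T^*y'$. Let $P_K$ be the nearest-point projection onto $K$. The relation $q\in\partial\Psi(z)$ is equivalent to $q=P_K(z+q)$. With $z=\pi F(b)-y$ this gives
$$y=\Phi(y'):=y'+P_K\big(\pi F(b_\perp+T^*y')-y'\big).$$
By Proposition 1 the map $\Phi:Z\to Z$ is Lipschitz, so $\Phi(\mathcal N)$ is a null set. If $b$ is not regular, then $y\in\Phi(\mathcal N)$.

The set of pairs $(b_\perp,y)$ with $y\in\Phi(\mathcal N)$ is a continuous image of a Borel set, and is thus measurable for the completed law. By Fubini's theorem it has probability zero. $\square$

## 4 Surrogate Functional Approaches

From now on the assumptions of Theorem 1 are in force, and we fix a realization for which its conclusions hold.

Let $H$ be a closed subspace of $L^1(\Omega)$, for example the whole space or a conforming finite element space. Let $u_H$ minimize $J$ on $H$, and put $\varepsilon_H=\mathcal E(u_H)$. For $H=L^1(\Omega)$ we have $\varepsilon_H=0$. Finite difference versions of the total variation, as used in [12], are not of this form.

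### 4.1 Distance to the Minimizer

We call $\xi$ a *multiplier* at $u\in H\cap BV(\Omega)$ if
$$J(u)\le J(v)+\langle\xi,u-v\rangle\qquad\text{for all }v\in H\cap BV(\Omega).\tag{17}$$
Up to sign, this is the relation satisfied by the Lagrange multipliers of the subspace problems at an accumulation point of the methods in [12]. It holds there because the quadratic term added in the surrogate has zero gradient at that point.

**Theorem 2.** *For every $R>0$ there is $C$, independent of $H$, such that every $u\in H$ with $\mathcal E(u)\le R$ and multiplier $\xi$ satisfies*

1. *$\|u-u^*\|_1\le C\big(\|\xi\|_\infty+\varepsilon_H^{1/2}\big)$;*
2. *$\|u-u^*\|_2\le C\big(\|\xi\|_2^{1/3}+\varepsilon_H^{1/4}\big)$ if $d=2$.*

*Proof.* Since $\varepsilon_H\le\mathcal E(u)$, Theorem 1 gives $\|u-u_H\|_1\le C\mathcal E(u)^{1/2}$. Taking $v=u_H$ in (17) we get
$$\mathcal E(u)\le\varepsilon_H+C\|\xi\|_\infty\,\mathcal E(u)^{1/2}.$$
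By Young's inequality, $\mathcal E(u)\le2\varepsilon_H+C\|\xi\|_\infty^2$.

For $d=2$ we obtain in the same way $\mathcal E(u)\le\varepsilon_H+C\|\xi\|_2\,\mathcal E(u)^{1/4}$, and hence $\mathcal E(u)\le2\varepsilon_H+C\|\xi\|_2^{4/3}$. Both statements now follow from Theorem 1. $\square$

### 4.2 Convergence Properties

For $p\in\{1,2\}$ and $\delta>\|T\|_{L^p\to Y}^2$ we define
$$J_p^s(u,a)=J(u)+\tfrac12\big(\delta\|u-a\|_p^2-\|T(u-a)\|^2\big).$$
The choice $p=2$ is the surrogate functional of [12]. The choice $p=1$ is possible because $T$ is bounded on $L^1(\Omega)$. Up to a constant, $J_p^s(u,a)$ equals
$$\Psi(\pi Tu-\pi g)+|Du|(\Omega)-\langle T^*g-T^*Ta,u\rangle+\tfrac\delta2\|u-a\|_p^2,\tag{18}$$
which is convex, lower semicontinuous and coercive on $BV(\Omega)$. Starting from $u^{(0)}\in H\cap BV(\Omega)$, and assuming $d=2$ if $p=2$, we iterate
$$u^{(n+1)}\in\operatorname*{arg\,min}_{u\in H}J_p^s(u,u^{(n)}).\tag{19}$$
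The numbers $\mathcal E_n=\mathcal E(u^{(n)})$ are nonincreasing.

The passage from growth to upper bounds below is standard [4, 17]. For sparse measures, the influence of the proximal geometry on the rate was analysed in [6].

**Theorem 3.** *The iteration (19) has the following properties.*

1. *Let $p=d=2$ and $H=L^1(\Omega)$. Then for all $n\ge1$,*
$$\mathcal E_n\le Cn^{-2},\qquad\|u^{(n)}-u^*\|_1\le Cn^{-1},\qquad\|u^{(n)}-u^*\|_2\le Cn^{-1/2}.$$
2. *If in addition $u^{(0)}$ is Lipschitz continuous, for example $u^{(0)}=0$, and $u^*$ is not constant, then for all $n\ge1$,*
$$\mathcal E_n\ge cn^{-2},\qquad\|u^{(n)}-u^*\|_1\ge cn^{-1},\qquad\|u^{(n)}-u^*\|_2\ge cn^{-1/2}.$$
3. *Let $p=1$, $2\le d\le7$ and $\mathcal E_0\le R$. There are $\lambda\in(0,1)$ and $C$, independent of $H$, such that*
$$\mathcal E_n\le\lambda^n\mathcal E_0+2\varepsilon_H,\qquad\|u^{(n)}-u^*\|_1\le C\big(\lambda^{n/2}+\varepsilon_H^{1/2}\big).$$

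*Proof.* Testing (19) with $u^{(n)}+\theta(u_H-u^{(n)})$ for $\theta\in[0,1]$ gives
$$\mathcal E_{n+1}\le(1-\theta)\mathcal E_n+\theta\varepsilon_H+\tfrac\delta2\theta^2\|u^{(n)}-u_H\|_p^2.\tag{20}$$

1. Here $u_H=u^*$. By Theorem 1 the last term in (20) is at most $\kappa\theta^2\mathcal E_n^{1/2}$, where we may take $\kappa\ge\mathcal E_0^{1/2}$. The choice $\theta=\mathcal E_n^{1/2}/(2\kappa)$ gives
$$\mathcal E_{n+1}\le\mathcal E_n-\frac{\mathcal E_n^{3/2}}{4\kappa}.$$
Hence $\mathcal E_{n+1}^{-1/2}\ge\mathcal E_n^{-1/2}+1/(8\kappa)$ as long as $\mathcal E_{n+1}>0$. Thus $\mathcal E_n\le64\kappa^2n^{-2}$, and Theorem 1 gives the other two bounds.

2. By (18) and the sum rule, $u^{(n+1)}$ minimizes $|Du|(\Omega)+\frac\delta2\|u-h_n\|_2^2$, where
$$h_n=u^{(n)}+\delta^{-1}\big(T^*g-T^*Tu^{(n)}-T^*q^{(n)}\big)$$
for some $q^{(n)}\in K$. The solution map of this denoising problem preserves order [5], and it commutes with translations and with the addition of constants. It therefore does not increase Lipschitz constants. The sequences $(Tu^{(n)})_n$ and $(q^{(n)})_n$ are bounded in $Y$, so $h_n-u^{(n)}$ is bounded in $C^1(\Omega)$. By induction, $\operatorname{Lip}(u^{(n)})\le Cn$.

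   Since $u^*$ is not constant, there is an interface $\Gamma_j$. For $x\in\Gamma_j$ and small $s>0$, the values of $u^*$ at $x\pm s\nu(x)$ differ by $\gamma_j>0$. For $s\le c/n$, those of $u^{(n)}$ differ by at most $\gamma_j/2$. Hence $|u^{(n)}-u^*|\ge\gamma_j/4$ at one of the two points. Integration over $x$ and $s$ gives $\|u^{(n)}-u^*\|_1\ge c/n$ and $\|u^{(n)}-u^*\|_2^2\ge c/n$. The bound on $\mathcal E_n$ follows from Theorem 1.

3. Since $\varepsilon_H\le\mathcal E_n$, Theorem 1 bounds the last term in (20) by $\kappa\theta^2\mathcal E_n$, with $\kappa\ge1$ independent of $H$. For $\theta=1/(2\kappa)$ we get
$$\mathcal E_{n+1}\le(1-\theta/2)\,\mathcal E_n+\theta\varepsilon_H.$$
Induction gives the first bound with $\lambda=1-\theta/2$, and Theorem 1 gives the second. $\square$

*Remark 2.* Let $d=2$ and let $u^*$ be non-constant. Items 1 and 2 of Theorem 3 show that the exponents $2$ and $4$ in Theorem 1 are optimal. The exponent $1/3$ in Theorem 2 is optimal too. In the setting of item 2, the function
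$$\xi^{(n+1)}=(\delta-T^*T)(u^{(n)}-u^{(n+1)})$$
is a multiplier at $u^{(n+1)}$. The inequality $J_2^s(u^{(n+1)},u^{(n)})\le J(u^{(n)})$ gives $\|\xi^{(n+1)}\|_2^2\le C(\mathcal E_n-\mathcal E_{n+1})$. Every range $N\le n<2N$ contains an index with $\mathcal E_n-\mathcal E_{n+1}\le CN^{-3}$. For this index,
$$\|\xi^{(n+1)}\|_2^{1/3}\le CN^{-1/2}\le C'\|u^{(n+1)}-u^*\|_2.$$
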